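# How Many Support Distributions Does a Wasserstein Ball Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-distribution support learning (MDSL) encloses a collection of source distributions in a smallest $p$-Wasserstein ball. The sources that receive positive dual weight are its support distributions. We ask how many are needed to reach the optimal value within a factor $1+\varepsilon$. For kernel mean embeddings, about $1/\varepsilon$ always suffice. In Wasserstein geometry the answer depends on the ratio $\Lambda$ between the diameter of the observation space and the learned radius, and it changes abruptly at $p=1$. For fixed $\varepsilon<1$, the worst case over observation spaces of bounded doubling dimension is $\Theta(\log\Lambda)$ for every $p>1$ and $\Theta(\log\log\Lambda)$ for $p=1$. The logarithmic lower bound already holds in $\mathbb R^3$. We also determine two exact constants. For $p=2$ in dimension at least three, the largest factor lost by using $k$ support distributions is $2k/(k-1)$, twice the Hilbert-space value. For every $p\ge1$ in dimension at least two, the largest ratio of radius to diameter for $M\ge3$ sources is $(1-1/M)^{1/p}$. Thus no center has a better guarantee in terms of pairwise distances than the pooled data.

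## 1 Introduction

Distributionally robust optimization protects a decision against every law in an uncertainty set. When the target law has never been sampled, that set must be inferred from related sources $\mathbb P_1,\dots,\mathbb P_M$ on an observation space $\Xi$. Han (2026) proposes to learn a Wasserstein ball for this purpose. The hard formulation of his MDSL model is

$$R^p=\min_{\mathbb Q\in\mathcal P(\Xi)}\ \max_{i\in[M]}\ \mathcal W_p^p(\mathbb P_i,\mathbb Q),\tag{1.1}$$

and its dual maximizes the barycenter cost

$$\Omega(\alpha):=\min_{\mathbb Q\in\mathcal P(\Xi)}\sum_{i\in[M]}\alpha_i\mathcal W_p^p(\mathbb P_i,\mathbb Q)\tag{1.2}$$

over probability vectors $\alpha$. Sources with $\alpha_i>0$ are called *support distributions*. By analogy with support vector data description, Han expects them to be few. Their number determines the size of the barycenter problem and the number of transport plans passed to his decision stage. We ask how far the analogy holds.

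**Problem 1.** *Given $\varepsilon>0$, how many nonzero weights are needed to obtain $\Omega(\alpha)\ge R^p/(1+\varepsilon)$?*

**Assumption 1** (Observation space). *$(\Xi,\rho)$ is a compact metric space of diameter $D$ that is $\lambda$-doubling: each ball is covered by $\lambda$ balls of half its radius. The sources are not all equal, so $R>0$.*

Every compact subset of $\mathbb R^d$ qualifies, with $\lambda$ depending only on $d$.

## Related Work

**Enclosing balls.** In a Hilbert space, and hence in the kernel model of Li et al. (2026), $O(1/\varepsilon)$ points determine the radius within a factor $1+\varepsilon$ (Bădoiu and Clarkson, 2008). The sharp form generalizes Jung's inequality (Henk, 1992; Kerber and Sharathkumar, 2013). No such dimension-free bound holds for general norms (Brandenberg and König, 2013). Jung's inequality extends to spaces with curvature bounded above (Lang and Schroeder, 1997), but that hypothesis fails for Wasserstein space over the plane. Wang et al. (2025) study the computation of Wasserstein ball centers.

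**Subsampling for barycenters.** For $n$-atom measures in $\mathbb R^d$, Izzo et al. (2021) construct coresets of size $\mathrm{poly}(n,d)/\varepsilon^2$, and Braverman et al. (2022) obtain $\tilde O(nd/\varepsilon^2)$. These preserve the cost of every $n$-atom center. Problem 1 concerns only the optimal value, but restricts the support of neither the sources nor the center. Mirror descent for barycenters (Dvinskikh, 2020) gives additive errors proportional to $D^p$, and therefore bounds polynomial in $D/R$.

**Constructions.** Two of our examples use finely subdivided curves to move mass cheaply when $p>1$. This device is due to Andoni, Naor and Neiman (2018). Our example for $p=1$ is modeled on the spaces of Laakso (2000). To our knowledge, neither Problem 1 nor the constants below have been determined before.

## Contributions

1. **A doubly logarithmic law for $p=1$.** We show that $O(\log\log(D/R))$ support distributions suffice, whatever the number and size of the sources. This order is optimal under Assumption 1.
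2. **An exponential separation from $p>1$.** For every $p>1$ the optimal order is $\log(D/R)$, and it is attained in $\mathbb R^3$.
3. **Exact constants.** We find the Jung constant for every $p\ge1$, $d\ge2$ and $M\ge3$. For $p=2$ and $d\ge3$, we find the exact loss from using $k$ support distributions.

**Structure.** Section 2 states the main results. Section 3 selects support distributions, and Section 4 gives matching lower bounds. Section 5 discusses what remains open. The longer proofs are in Appendix A.

**Notation.** We write $[M]=\{1,\dots,M\}$, $a_+=\max\{a,0\}$ and $\mathbf u=(1/M,\dots,1/M)$. The diameter of the sources is $\Delta=\max_{i,j}\mathcal W_p(\mathbb P_i,\mathbb P_j)$. A *convex body* is a compact convex subset of Euclidean $\mathbb R^d$ with nonempty interior.

## 2 Formulation and main results

### 2.1 Sparse solutions of the MDSL dual

Han (2026, Theorem 4) proves that $R^p=\max_\alpha\Omega(\alpha)$. His argument, through Sion's minimax theorem, applies on any compact metric space. Let $R_k$ be the largest radius (1.1) of a subcollection of at most $k$ sources. Applying duality to each subcollection gives

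$$R_k^p=\max\{\Omega(\alpha):\alpha\text{ has at most }k\text{ nonzero entries}\}.\tag{2.1}$$

Problem 1 thus asks for $k_\varepsilon:=\min\{k:R^p\le(1+\varepsilon)R_k^p\}$.

All our lower bounds on $R^p$ are lower bounds on $\Omega(\mathbf u)$. Since $\mathbf u$ is dual feasible for soft MDSL at every exclusion level $\nu$, they apply to that model too. They come from the following certificate.

**Lemma 1** (Dual certificate). *Let $A>0$, and let $\varphi_1,\dots,\varphi_M$ be bounded measurable functions such that $\sum_j\varphi_j(x_j)\le A\sum_j\rho(x_j,y)^p$ for all $x_j\in\operatorname{supp}\mathbb P_j$ and $y\in\Xi$. Then*

$$\Omega(\mathbf u)\ge\frac1{AM}\sum_j\int\varphi_j\,d\mathbb P_j .$$

*Proof.* For any center $\mathbb Q$, glue the optimal plans from $\mathbb Q$ to the sources and integrate the inequality. $\square$

### 2.2 The number of support distributions

**Theorem 2** (Growth of the support). *There is an absolute constant $\lambda_0$ with the following property. Fix $p\ge1$, $\varepsilon\in(0,1)$ and $\lambda\ge\lambda_0$. Let $K(\Lambda)$ be the largest $k_\varepsilon$ over all instances satisfying Assumption 1 with $D/R\le\Lambda$. As $\Lambda\to\infty$,*

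$$K(\Lambda)=\begin{cases}\Theta(\log\log\Lambda),&p=1,\\ \Theta(\log\Lambda),&p>1.\end{cases}$$

The proof is assembled at the end of Section 4.

### 2.3 Exact constants

On a convex body $R_2=\Delta/2$, so the case $k=2$ is Jung's problem of bounding radius by diameter. For $M$ points of a Hilbert space the answer is $R^2\le\frac12(1-1/M)\Delta^2$. This includes $\mathcal W_2$ on the line. In the plane, the factor $\frac12$ disappears.

**Theorem 3** (Jung constant). *Let $p\ge1$, $M\ge3$, and let $\Xi$ be a convex body of dimension $d\ge2$. Over all collections of $M$ sources,*

$$\sup\frac{R^p}{\Delta^p}=\sup\frac{\Omega(\mathbf u)}{\Delta^p}=1-\frac1M .$$

*The pooled law $M^{-1}\sum_j\mathbb P_j$ is a center achieving the upper bound. The proof is in Appendix A.1.*

The condition $M\ge3$ matters, since the ratio for two sources is $2^{-p}$.

**Theorem 4** (Loss from $k$ support distributions). *Let $p=2$, $k\ge2$, and let $\Xi$ be a convex body of dimension $d\ge3$. Over all finite collections of sources,*

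$$\sup\frac{R^2}{R_k^2}=\frac{2k}{k-1}.$$

*Proof.* Put $T(\alpha)=\sum_{i,j}\alpha_i\alpha_j\mathcal W_2^2(\mathbb P_i,\mathbb P_j)$. Using each source in turn as a center and averaging gives $\Omega\le T$. Conversely, glue optimal plans along any center and use

$$\sum_i\alpha_i|x_i-y|^2\ge\tfrac12\sum_{i,j}\alpha_i\alpha_j|x_i-x_j|^2 .$$

This gives $\Omega\ge T/2$, the Lang–Schroeder–Sturm inequality (see Andoni et al., 2018). If $\hat\alpha$ is the empirical law of $k$ independent draws from $\alpha$, then

$$R_k^2\ge\mathbb E\,\Omega(\hat\alpha)\ge\tfrac12(1-1/k)\,T(\alpha)\ge\tfrac12(1-1/k)\,\Omega(\alpha).$$

Maximizing over $\alpha$ proves the upper bound. Theorem 7 gives sharpness. $\square$

In a Hilbert space $\Omega=T/2$, and the same argument gives $k/(k-1)$.

## 3 Strategies for selecting support distributions

### 3.1 Greedy selection for general $p$

The first strategy repeatedly selects the source farthest from the current center. It uses a standard regret bound (Shalev-Shwartz, 2012, Chapter 2). On a compact convex subset of the probability simplex in $\mathbb R^m$, entropic regularization has average regret at most $2G\sqrt{(\log m)/k}$ against any $k$ convex losses that are $G$-Lipschitz in $\ell_1$. We apply it in coordinates weighted by transport cost.

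**Proposition 5** (Logarithmic upper bound). *Under Assumption 1, $k_\varepsilon\le C(p,\lambda,\varepsilon)\log(eD/R)$.*

*Proof.* Rescale so that $R=1$, and fix a small $\eta>0$. Choose an $\eta$-net $Y$ of $N$ points with $\log N\le C(\lambda,\eta)\log(eD)$. Round an optimal center $\mathbb Q^\star$ to a law $\mathbb Q_0$ on $Y$.

Let $\Pi$ be the set of plans on $Y\times Y$ with first marginal $\mathbb Q_0$ and cost at most $4^p$. Write $\mathbb Q_\pi$ for the second marginal. The off-diagonal coordinates $4^{-p}\pi(y,y')\rho(y,y')^p$, together with one slack coordinate, place $\Pi$ in a simplex with at most $N^2$ coordinates. Let $\|\cdot\|$ be the $\ell_1$ norm of the off-diagonal coordinates.

For $\pi,\pi'\in\Pi$, keep their common part fixed and couple the remainders through their common first marginal. This gives

$$\mathcal W_p(\mathbb Q_\pi,\mathbb Q_{\pi'})\le8\|\pi-\pi'\|^{1/p}.$$

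The convex functions $f_j(\pi)=\mathcal W_p^p(\mathbb P_j,\mathbb Q_\pi)$ are at most $6^p$. Hence $|f_j(\pi)-f_j(\pi')|\le\eta+G\|\pi-\pi'\|$ for some $G=G(p,\eta)$. The functions

$$\tilde f_j(\pi)=\min_{\pi'\in\Pi}\{f_j(\pi')+G\|\pi-\pi'\|\}$$

are therefore convex and $G$-Lipschitz, and $f_j-\eta\le\tilde f_j\le f_j$ on $\Pi$.

At iterate $\pi_t$, choose $j_t$ with $f_{j_t}(\pi_t)\ge1$, which exists because $R=1$. Use $\tilde f_{j_t}$ as the loss. After $k=\lceil8G^2\eta^{-2}\log N\rceil$ rounds, the regret bound gives $\max_tf_{j_t}(\pi)\ge1-2\eta$ for every $\pi\in\Pi$.

An optimal center of the selected sources is within distance $2$ of $\mathbb Q^\star$. Its rounding to $Y$ is thus some $\mathbb Q_\pi$, and so $(R_k+\eta)^p\ge1-2\eta$. Take $\eta$ small in terms of $p$ and $\varepsilon$. $\square$

### 3.2 Random selection for $p=1$

For $p=1$, sampling from the optimal weights needs exponentially fewer sources.

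**Theorem 6** (Doubly logarithmic upper bound). *Let $p=1$, $\varepsilon\in(0,1)$, and let Assumption 1 hold. Let $\alpha$ maximize $\Omega$, and let $\hat\alpha$ be the empirical law of $k$ independent draws from $\alpha$. There is a constant $k_0(\lambda,\varepsilon)$ such that*

$$k\ge k_0(\lambda,\varepsilon)+7200\,\varepsilon^{-2}\log\log(eD/R)\quad\Longrightarrow\quad\mathbb E\,\Omega(\hat\alpha)\ge\frac R{1+\varepsilon}.$$

*The proof is in Appendix A.2.*

The idea is to repair the optimal Kantorovich potentials so that they certify the value of the sample. On any ball of $\Xi$, the potentials fall into boundedly many approximate shapes. Where the sample misrepresents the frequencies of these shapes, we pass to a larger ball. Each point is affected by only $O(\log(eD/R))$ balls, and a union bound over them produces the second logarithm.

## 4 Analysis of the worst case

Both lower bounds use the incidence graph between $[M]$ and its $k$-element subsets. Any $k$ vertices of $[M]$ have a common neighbor. When $M\gg k$, however, every vertex is at distance at least $2$ from most of $[M]$. We must reproduce this graph in a space of bounded dimension while ruling out every other center.

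### 4.1 Orders $p>1$

**Theorem 7** (Logarithmic lower bound). *Let $p>1$, $\delta\in(0,1)$, and let $\Xi$ be a convex body of dimension $d\ge3$. For every $k\ge2$ there are sources with*

$$\Omega(\mathbf u)\ge(2-\delta)R_k^p,\qquad\log(D/R)\le C(p,\delta,\Xi)\,k .$$

*For $p=2$, the factor $2-\delta$ can be replaced by $(2-\delta)k/(k-1)$. The sources are empirical measures of datasets that pairwise differ in a single observation. The proof is in Appendix A.3.*

### 4.2 Order $p=1$

Subdividing a path no longer lowers its cost when $p=1$. Instead we superimpose copies of the graph at $L$ scales. Crossing an edge in every copy costs order $L$. The movements needed to reach those edges are orthogonal and cost only order $\sqrt L$.

**Theorem 8** (Doubly logarithmic lower bound). *Let $p=1$ and $\delta\in(0,1)$. For every $k\ge2$ there is a compact space, with doubling constant bounded by an absolute constant, carrying sources such that*

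$$\Omega(\mathbf u)\ge(2-\delta)R_k,\qquad\log\log(eD/R)\le C(\delta)\,k .$$

*The proof is in Appendix A.4.*

The factor $2$ cannot be increased, because $R\le\Delta\le2R_2$.

*Proof of Theorem 2.* Proposition 5 and Theorem 6, together with (2.1), give the upper bounds. For the lower bounds, take $\delta<1-\varepsilon$ and a small $c>0$. Apply Theorem 7 on $[0,1]^3$ with $k=\lfloor c\log\Lambda\rfloor$, or Theorem 8 with $k=\lfloor c\log\log\Lambda\rfloor$. In either case $D/R\le\Lambda$ and $R^p>(1+\varepsilon)R_k^p$. $\square$

## 5 Concluding remarks

Unlike its kernel counterpart, MDSL has no bound on the number of support distributions in terms of accuracy alone. The number needed grows as the learned ball becomes small relative to the observation space. The growth is exponentially slower for $p=1$ than for any $p>1$.

Our upper bounds concern the value of the hard formulation. They do not assert that an arbitrary center fitted to the selected sources nearly covers the others. Two Euclidean questions also remain open. Theorem 6 applies in every $\mathbb R^d$, but the space in Theorem 8 is not given as a Euclidean set, so we do not know whether the term $\log\log(D/R)$ is needed in a fixed $\mathbb R^d$. For $p>1$, we do not know whether $k_\varepsilon$ is bounded in the plane.

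## Appendix A Proofs

### A.1 Proof of Theorem 3

Convexity of the transport cost gives $\mathcal W_p^p(\mathbb P_i,M^{-1}\sum_j\mathbb P_j)\le(1-1/M)\Delta^p$. This proves the upper bound. For the lower bound we work in the plane, since rescaling and orthogonal projection transfer the examples to $\Xi$.

*Reduction to patterns.* A *$q$-pattern* consists of finitely supported planar laws $\mu_1,\dots,\mu_q$, a set $A\subseteq\operatorname{supp}\mu_1$ and a number $c>0$ such that

$$\sum_{a=1}^q|x_a-y|^p\ge qc\quad\text{whenever }x_a\in\operatorname{supp}\mu_a,\ x_1\in A,\ y\in\mathbb R^2.\tag{A.1}$$

Its *quality* is $c\mu_1(A)/\bar w$, where $\bar w=q^{-2}\sum_{a,b}\mathcal W_p^p(\mu_a,\mu_b)$.

Suppose $q$ divides $M$. For each map $\sigma:[M]\to[q]$ taking every value $M/q$ times, place a translated copy of the pattern. Let $\mathbb P_i$ be the average over $\sigma$ of the law $\mu_{\sigma(i)}$ in copy $\sigma$. Transporting within copies and using the symmetry among pairs $i\ne j$ gives $\Delta^p\le M\bar w/(M-1)$.

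Let $\varphi_i=qc$ on the copies of $A$ with $\sigma(i)=1$, and $\varphi_i=0$ elsewhere. An $M$-tuple within one copy splits into $M/q$ tuples with one point from each $\mu_a$. By (A.1), it satisfies $\sum_i\varphi_i(x_i)\le\sum_i|x_i-y|^p$. Tuples meeting two copies satisfy this too, once the copies are far enough apart. Lemma 1 gives $\Omega(\mathbf u)\ge c\mu_1(A)$.

Thus $\Omega(\mathbf u)/\Delta^p$ is at least $1-1/M$ times the quality. Every $M\ge3$ is divisible by $4$ or by an odd $q\ge3$. It remains to find patterns of quality tending to one for these $q$.

*Odd $q$, or $q=4$ with $p=1$.* Put $qK$ points on a circle at unit arc spacing and color them cyclically with $q$ colors. Let $\mu_a$ be uniform on color $a$, and let $A=\operatorname{supp}\mu_1$. Rotations show that

$$\bar w\le c_0:=\frac1q\sum_{t=0}^{q-1}\min\{t,q-t\}^p .$$

Among $q$ distinct integer points on a line, the $j$th smallest and $j$th largest differ by at least $q+1-2j$. The sum of their $p$th-power distances to any $y$ is therefore at least

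$$\sum_{j\le q/2}2\Big(\frac{q+1-2j}2\Big)^p .$$

In both cases under consideration, this equals $qc_0$. A tuple on the circle with cost below $qc_0$ has diameter bounded independently of $K$. It therefore lies within $o(1)$ of distinct integer points on a tangent line. Hence (A.1) holds with $c=c_0-o(1)$ as $K\to\infty$.

*The case $q=4$ with $p>1$.* Let $\omega=e^{2\pi i/3}$. The points of $\mathbb Z[\omega]$ congruent to $\pm1$ modulo $1-\omega$ form a honeycomb with unit edges. Call this residue the *sign* of a vertex, and call its residue modulo $2$ its *color*.

There are four colors. A vertex $z$ of sign $s$ has neighbors $z+s$, $z+s\omega$ and $z+s\omega^2$, one of each other color. Vertices of different colors have odd squared distance. This squared distance is at least $3$ for equal signs, and is either $1$ or at least $7$ for opposite signs.

We claim that four vertices of different colors satisfy $\sum_a|x_a-y|^p\ge3$ for all $y$.

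Suppose first that three share a sign, and consider the point minimizing the sum of distances to those three. If it is one of them, the sum is at least $2\sqrt3$. Otherwise the three directions meet at $120^\circ$, and the distances $r_1\le r_2\le r_3$ satisfy

$$(r_1+r_2+r_3)^2\ge(r_1+2r_2)^2\ge3(r_1^2+r_1r_2+r_2^2)\ge9 .$$

So the three distances from any $y$ sum to at least $3$, and Jensen's inequality proves the claim.

Suppose instead that each sign occurs twice. The four distances then sum to at least $2\sqrt3$. For $p\le2$, their $p$th powers sum to at least $4(\sqrt3/2)^p\ge3$. For $p\ge2$, use that the honeycomb has no $4$-cycle. The six squared pairwise distances then sum to at least $3+3+1+1+1+7=16$. Thus $\sum_a|x_a-y|^2\ge4$, and Jensen's inequality again proves the claim.

The coloring is periodic under $2(1-\omega)\mathbb Z[\omega]$, with two vertices of each color per cell. Take a parallelogram of $K\times K$ cells. Give $\mu_a$ unit mass at each of the $2K^2$ vertices of color $a$ in it, and let $A$ consist of those of color $1$. On the curve at distance $4$ from the parallelogram, add to every $\mu_a$ the same $N$ equally spaced atoms, each of mass $K^2$. A common normalization does not affect the quality.

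Condition (A.1) holds with $c=3/4$. This follows from the claim for tuples inside the parallelogram, and from the distance $4$ for tuples that meet the curve.

To transport $\mu_a$ to $\mu_b$, match neighboring vertices. This leaves $O(K)$ vertices of each color near the boundary, which we pair arbitrarily. For each pair, move one unit onto the curve, pass one unit between successive atoms along it, and move one unit off it. For large $K$, the atoms have enough mass to serve all pairs.

Each pair costs $O(1)+O(K^pN^{1-p})$, which is $O(1)$ for large $N$. Hence $\bar w\le\frac34(2K^2+O(K))$, while $c\mu_1(A)=\frac34\cdot2K^2$. The quality tends to one. $\square$

### A.2 Proof of Theorem 6

Discard the indices with $\alpha_j=0$, and let $I_1,\dots,I_k$ be the draws. Put $\eta=\varepsilon/30$. Constants $C$ depend only on $\lambda$, and $\tau=\tau(\lambda,\eta)\in(0,1)$ will be chosen below.

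*Potentials.* By Kantorovich–Rubinstein duality and Sion's theorem, there are $1$-Lipschitz functions $\varphi_j$ with

$$\bar\varphi:=\sum_j\alpha_j\varphi_j\le0,\qquad\sum_j\alpha_j\int\varphi_j\,d\mathbb P_j=R .$$

Let $\mathbb Q^\star$ solve (1.1). Then

$$R=\sum_j\alpha_j\int\varphi_j\,d(\mathbb P_j-\mathbb Q^\star)+\int\bar\varphi\,d\mathbb Q^\star .$$

Each integral in the sum is at most $R$, and the last integral is nonpositive. Therefore

$$\int\bar\varphi\,d\mathbb Q^\star=0,\qquad\int\varphi_j\,d(\mathbb P_j-\mathbb Q^\star)=R\quad\text{for all }j.\tag{A.2}$$

*Local classes.* Put $L=\lceil\log_2(4D/(\eta R))\rceil$ and $r_\ell=4D\tau^{-1}2^{-\ell}$ for $0\le\ell\le L$. Then $\tau r_L\le\eta R$. Choose a maximal $r_\ell$-separated set $N_\ell\subseteq\Xi$. A *patch* is a pair $B=(\ell,z)$ with $z\in N_\ell$.

For each patch, partition the indices so that within each class the functions $\varphi_j-\varphi_j(z)$ differ by at most $\tau r_\ell$ on the ball of radius $3r_\ell$ about $z$. At most $H=H(\lambda,\tau)$ classes are needed: round the values on a $\tau r_\ell/4$-net of that ball down to multiples of $\tau r_\ell/2$. For $\ell\le1$ use a single class, which is allowed because $\tau r_1=2D$.

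If $j$ belongs to class $c$, define on all of $\Xi$

$$\varphi_j^B(x)=\varphi_j(z)+\frac1{\alpha(c)}\sum_{i\in c}\alpha_i\big(\varphi_i(x)-\varphi_i(z)\big).$$

These functions are $1$-Lipschitz, and their increments depend on $j$ only through its class. They also satisfy

$$\sum_j\alpha_j\varphi_j^B=\bar\varphi,\qquad|\varphi_j^B(x)-\varphi_j(x)|\le\tau r_\ell\quad\text{if }\rho(x,z)\le3r_\ell.\tag{A.3}$$

Nothing so far depends on the sample. Call a patch *bad* if $\sum_c|\hat\alpha(c)-\alpha(c)|>\eta$, and *good* otherwise. Patches with $\ell\le1$ are always good.

*Gluing.* We use a Whitney-type partition of unity. Define

$$r(x)=\max\Big\{r_L,\ \max_{(\ell,z)\text{ bad}}\big(4r_\ell-\rho(x,z)\big)\Big\}.$$

This function is $1$-Lipschitz, with values in $[r_L,r_0]$. For $B=(\ell,z)$ put

$$\theta_B(x)=\Big(1-\Big|\log_2\frac{r(x)}{r_\ell}\Big|\Big)_+\cdot\frac{(2-\rho(x,z)/r_\ell)_+}{\sum_{z'\in N_\ell}(2-\rho(x,z')/r_\ell)_+}.$$

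The denominator is at least one, and $\sum_B\theta_B=1$. By doubling, $\theta_B$ is $C/r_\ell$-Lipschitz, and at most $C$ of these functions are nonzero at any point.

If $\theta_B(x)>0$, then $\rho(x,z)<2r_\ell$ and $r_\ell/2<r(x)<2r_\ell$. In particular $B$ is good, since a bad patch would force $r(x)>2r_\ell$.

Set $g_j=\sum_B\theta_B\varphi_j^B$. By (A.3),

$$\sum_j\alpha_jg_j=\bar\varphi,\qquad|g_j(x)-\varphi_j(x)|\le2\tau r(x).\tag{A.4}$$

*Increments.* Let $t=\rho(x,y)>0$. We claim that the vector $(g_j(x)-g_j(y))_j$ is within $C\tau t$, in every coordinate, of a convex combination of vectors $(\varphi_j^B(x)-\varphi_j^B(y))_j$ with $B$ good.

If $t\le r(x)/2$, write

$$g_j(x)-g_j(y)=\sum_B\theta_B(x)\big(\varphi_j^B(x)-\varphi_j^B(y)\big)+\sum_B\big(\theta_B(x)-\theta_B(y)\big)\big(\varphi_j^B(y)-\varphi_j(y)\big).$$

The second sum has at most $C$ nonzero terms. In each of them $\rho(y,z)\le3r_\ell$, so the term is at most $(Ct/r_\ell)\,\tau r_\ell$ in absolute value.

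If $t>r(x)/2$, then $r(x)<2t$ and $r(y)<3t$. By (A.4), replacing $g_j$ by $\varphi_j$ changes the increment by at most $10\tau t$. Since $r_L<2t\le r_0$, there is a patch $B=(\ell,z)$ with $2t\le r_\ell<4t$ and $\rho(x,z)\le r_\ell$. It is good, since otherwise $r(x)\ge3r_\ell>2t$. By (A.3), replacing $\varphi_j$ by $\varphi_j^B$ changes the increment by at most $8\tau t$. This proves the claim.

Choose $\tau$ so that the error in the claim is at most $\eta t$. Then each $g_j$ is $(1+\eta)$-Lipschitz. For a good patch,

$$\Big|\sum_j(\hat\alpha_j-\alpha_j)\big(\varphi_j^B(x)-\varphi_j^B(y)\big)\Big|\le\eta t .$$

Hence $h:=\sum_j(\hat\alpha_j-\alpha_j)g_j$ is $3\eta$-Lipschitz.

The functions $g_j-h$ are thus $(1+4\eta)$-Lipschitz, and their $\hat\alpha$-average is $\bar\varphi\le0$. Weak duality and (A.2) give

$$\begin{aligned}(1+4\eta)\,\Omega(\hat\alpha)&\ge\sum_j\hat\alpha_j\int(g_j-h)\,d\mathbb P_j=\sum_j\hat\alpha_j\int(g_j-h)\,d(\mathbb P_j-\mathbb Q^\star)\\&\ge\sum_j\hat\alpha_j\int g_j\,d(\mathbb P_j-\mathbb Q^\star)-3\eta R.\end{aligned}\tag{A.5}$$

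*Probability estimate.* For a fixed patch, $\sum_c|\hat\alpha(c)-\alpha(c)|$ has mean at most $\sqrt{H/k}$. Changing one draw changes it by at most $2/k$. If $k\ge64H/\eta^2$, its conditional mean given $I_1$ is at most $\eta/2$. The bounded differences inequality then gives

$$\Pr\{B\text{ is bad}\mid I_1\}\le e^{-k\eta^2/8}.$$

The event $r(x)>r_L$ requires a bad patch with $\rho(x,z)<4r_\ell$. There are at most $C(L+1)$ such patches. So if also $k\ge8\eta^{-2}\log(C(L+1)/\eta)$, then

$$\Pr\{r(x)>r_L\mid I_1\}\le\eta\quad\text{for every }x.\tag{A.6}$$

Both conditions on $k$ follow from the hypothesis of the theorem for a suitable $k_0$.

*Conclusion.* If $r(x)=r(y)=r_L$, the increments of $g_j$ and $\varphi_j$ between $x$ and $y$ differ by at most $2\tau r_L\le2\eta R$. In all cases they differ by at most $3\rho(x,y)$. Integrate against a fixed optimal plan between $\mathbb P_j$ and $\mathbb Q^\star$. By (A.2) and (A.6),

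$$\mathbb E\Big[\int g_j\,d(\mathbb P_j-\mathbb Q^\star)\,\Big|\,I_1=j\Big]\ge R-2\eta R-6\eta R .$$

The construction is symmetric in the draws, so (A.5) yields

$$\mathbb E\,\Omega(\hat\alpha)\ge\frac{1-11\eta}{1+4\eta}\,R\ge\frac R{1+\varepsilon}.\qquad\square$$

### A.3 Proof of Theorem 7

It suffices to work in $[0,1]^3$. Fix a small $\eta\in(0,1/8)$, and put

$$M=\lceil k/\eta\rceil,\qquad N=\binom Mk\ge M,\qquad\sigma=\frac{\eta^2}{4N}.$$

Let $K$ be the least integer with $K\ge1/\eta$ and $\eta K^{p-1}\sigma^p\ge4$. Number the $k$-subsets $S\subseteq[M]$ by $\iota(S)\in[N]$.

*Sources.* For $i\in S$, join $h_S=(\eta\iota(S)/N,0,0)$ to $t_i=(0,\eta i/N,1)$ by the segment

$$e_{i,S}(s)=(1-s)h_S+s\,t_i,\qquad0\le s\le1 .$$

Distinct segments meet only at endpoints. Let $Z$ be the set of their points with $Ks\in\mathbb Z$. Put $n=\#Z+1$, $\kappa=K^{1-p}/n$ and

$$\mathbb P_i=\frac1n\Big(\sum_{z\in Z}\delta_z+\delta_{t_i}\Big),\qquad\mathbb Q_S=\frac1n\Big(\sum_{z\in Z}\delta_z+\delta_{h_S}\Big).$$

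*Small subcollections.* For $i\in S$, transport $\mathbb Q_S$ to $\mathbb P_i$ by moving mass $1/n$ across each of the $K$ steps of $e_{i,S}$. Each step has length at most $(1+\eta)/K$, so

$$R_k^p\le(1+\eta)^p\kappa.\tag{A.7}$$

For $p=2$, let $\beta$ be weights on $S$. Glue these plans along $\mathbb Q_S$ and move each center point to the $\beta$-average of its destinations. At an interior atom of $e_{i,S}$, only source $i$ moves. The cost there is $\beta_i(1-\beta_i)$ times the squared step. Adding the cost at $h_S$, and using $\sum_i\beta_i(1-\beta_i)\le1-1/k$, gives

$$R_k^2\le(1+\eta)^2\kappa\,(1-1/k+1/K).\tag{A.8}$$

*Potentials.* Put $b=1-4\eta$ and $\vartheta(s)=\min\{(s-2\eta)_+,b\}$. At $e_{i,S}(s)$, define

$$v_j=\begin{cases}b+\vartheta(s),&j=i,\\ b-\vartheta(s),&j\in S\setminus\{i\},\\ 0,&j\notin S.\end{cases}$$

These definitions agree at shared endpoints. Let $\varphi_j=v_j-M^{-1}\sum_lv_l$. Then $\sum_j\varphi_j=0$, $|\varphi_j|\le2$ and $\varphi_j(t_j)=2b(1-1/M)$.

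Put $S(z)=S$ for an interior atom $z$ of $e_{i,S}$, and $S(z)=\emptyset$ for an endpoint. We claim that for all $x,z\in Z$,

$$|\varphi_j(x)-\varphi_j(z)|\le\big(\mathbf 1\{j\in S(z)\}+\eta\big)K^{p-1}|x-z|^p.\tag{A.9}$$

If $|x-z|>\sigma$, this follows from the choice of $K$. Otherwise write $x=e_{i,S}(s)$ and $z=e_{i',S'}(s')$, so that $|s-s'|\le\sigma$. If $S\ne S'$, the first coordinates force $s\ge1-\eta/2$. If $i\ne i'$, the second coordinates force $s\le\eta/2$. So close points on different segments lie near a shared endpoint, where every $v_j$ is constant.

It remains to consider distinct points on one segment, and we may assume that $z$ is interior, since otherwise both points lie where the $v_j$ are constant. Because $k/M\le\eta$, the left side of (A.9) is at most $(\mathbf 1\{j\in S(z)\}+\eta)|s-s'|$. Finally, $|s-s'|\le K^{p-1}|x-z|^p$ because $1/K\le|s-s'|\le|x-z|$. This proves (A.9).

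*All sources.* Given $x_1,\dots,x_M\in Z$ and any $y$, let $z\in Z$ be nearest to $y$. Put $r=|z-y|$ and $r_j=|x_j-y|\ge r$. Since $\sum_j\varphi_j(z)=0$, inequality (A.9) gives

$$K^{1-p}\sum_j\varphi_j(x_j)\le\sum_{j\in S(z)}(r_j+r)^p+2^p\eta\sum_jr_j^p\le A_\eta\sum_jr_j^p,$$

where $A_\eta=(1+\eta^{1/p})^p+2^p\eta$. The last step uses Minkowski's inequality and $kr^p\le\eta\sum_jr_j^p$. Lemma 1 now yields

$$\Omega(\mathbf u)\ge2b(1-1/M)\,\kappa/A_\eta .$$

Comparing with (A.7) and (A.8) gives the stated factors once $\eta$ is small in terms of $p$ and $\delta$. For such $\eta$ we may also assume $R^p\ge\kappa$. Since $N\le(2e/\eta)^k$, both $\log K$ and $\log n$ are $O(k)$. Hence $\log(D/R)=O(k)$. $\square$

### A.4 Proof of Theorem 8

Fix a small $\eta\in(0,1/8)$ and put $M=\lceil k/\eta\rceil$. Consider the incidence graph between $[M]$ and its $k$-subsets. Let it have $N$ vertices and $E$ edges, and number its vertices by $[N]$, with $[M]$ first. Put

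$$b=8NE,\qquad L=\lceil2Nb^2/\eta^2\rceil,\qquad w_\ell=b^{-\ell}.$$

The multiples of $8Nw_\ell$ are the *contact times of level $\ell$*. Label them cyclically by the edges. Each half-open interval of length $bw_\ell$ then contains one contact time for each edge.

*The space.* On $\Xi=[0,1]\times[N]^L$, with points $(t,v)$, take the shortest-path metric generated by three kinds of move:

1. Changing $t$ to $t'$ costs $|t-t'|$.
2. Changing $v_\ell$ to $v_\ell'$ costs $2w_\ell|v_\ell-v_\ell'|$.
3. At a contact time of level $\ell$, switching $v_\ell$ between the endpoints of its edge costs $w_\ell$.

The space is compact, and $D\le2$.

To check doubling, consider a ball of radius $s$. If $s<w_L$, it is an interval. Otherwise let $\ell\ge1$ be least with $w_\ell\le s$. Coordinates before $\ell$ are constant on the ball. Those after $\ell$ can be changed arbitrarily at total cost at most $2Nw_\ell/(b-1)\le s/8$. Time ranges over an interval of length at most $2s$.

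If $s\ge Nw_\ell$, all values of $2w_\ell v_\ell$ lie in one interval of length $2s$. If $s<Nw_\ell$, at most one contact time of level $\ell$ is reachable, so these values lie in three such intervals. Cutting each interval into pieces of length $s/8$ covers the ball by an absolutely bounded number of sets of diameter below $s/2$.

*Sources.* Let $\kappa=w_L/2$. For each vertex $a$, let $\mathbb P^a$ have density

$$1+\kappa\sum_{\ell=1}^Lw_\ell^{-1}\big(N\mathbf 1\{v_\ell=a\}-1\big)$$

with respect to the uniform law on $\Xi$. This density is nonnegative and integrates to one. The sources are $\mathbb P_i=\mathbb P^i$ for $i\in[M]$.

*Small subcollections.* Let $\{a,a'\}$ be an edge and let $f$ be $1$-Lipschitz. With $v$ uniform on $[N]^L$, set

$$\xi_\ell(v)=N\big(\mathbf 1\{v_\ell=a\}-\mathbf 1\{v_\ell=a'\}\big),\qquad F_\ell(t)=\mathbb E_v[f(t,v)\xi_\ell(v)].$$

At the level-$\ell$ contact times of this edge, $|F_\ell|\le w_\ell$. Splitting $[0,1]$ into intervals of length $bw_\ell$ therefore gives

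$$\int_0^1|F_\ell|\le w_\ell+bw_\ell\int_0^1|F_\ell'| .$$

The functions $\xi_\ell$ are orthogonal with squared norm $2N$, and $|\partial_tf|\le1$. Bessel's inequality gives $\sum_\ell F_\ell'(t)^2\le2N$ for almost every $t$. Hence

$$\int f\,d(\mathbb P^a-\mathbb P^{a'})=\kappa\sum_\ell w_\ell^{-1}\int_0^1F_\ell\le\kappa\big(L+b\sqrt{2NL}\big)\le(1+\eta)\kappa L .$$

Using $\mathbb P^S$ as the center for the sources in $S$ shows that $R_k\le(1+\eta)\kappa L$.

*All sources.* On the graph, put $m_j(i)=2\cdot\mathbf 1\{i=j\}$ and $m_j(S)=\mathbf 1\{j\in S\}$. Let $\psi_j=m_j-M^{-1}\sum_lm_l$. Then $\psi_j$ changes by at most $1+\eta$ along an edge, and by at most $2+\eta$ between any two vertices. Consequently

$$\varphi_j(t,v)=\sum_\ell w_\ell\,\psi_j(v_\ell)$$

is $(1+\eta)$-Lipschitz on $\Xi$, and $\sum_j\varphi_j=0$. Lemma 1 applies with $A=1+\eta$. Since the coordinates are independent under the uniform law and $\sum_j\psi_j=0$, it gives

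$$\Omega(\mathbf u)\ge\frac{\kappa L}{(1+\eta)M}\sum_j\psi_j(j)=\frac{2(1-1/M)}{1+\eta}\,\kappa L .$$

For $\eta$ small in terms of $\delta$, this is at least $(2-\delta)R_k$ and at least $\kappa$. Finally, $b$ and $L$ are at most $e^{C(\delta)k}$, and $D/R\le4b^L$. Thus $\log\log(eD/R)=O(k)$. $\square$
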